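\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cleveref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\NSPACE}{\mathrm{NSPACE}}
\newcommand{\own}{\mathit{own}}
\newcommand{\below}{\mathit{below}}

\begin{document}

\title{Lower Bounds for Universality of Unambiguous and Image-Binary B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\sloppy
\maketitle

\begin{abstract}
We show that universality of unambiguous B\"uchi automata is hard for $\NSPACE(\log^2 n/\log\log n)$, already over a binary alphabet.
Hence, unless $\mathrm{FPT}=\mathrm{W}[1]$, none of universality, inclusion and equivalence can be decided in polynomial time for these automata, in contrast to the finite-word case.
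Under the exponential time hypothesis they cannot be decided in time $n^{o(\log n/\log\log n)}$.
Unconditionally, the problems are not in NL, and shortest ultimately periodic counterexamples can have superpolynomial length.
We also consider image-binary B\"uchi automata, and show that emptiness, equivalence and checking image-binariness are hard for $\NSPACE(\log^2 n)$.
\end{abstract}

\section{Introduction} \label{sec-intro}

An automaton is unambiguous if no word has two accepting runs.
The number of accepting runs is then the characteristic function of the language, and on finite words this function can be analysed with linear algebra~\cite{Schut61}.
As a result, universality, inclusion and equivalence of unambiguous finite automata (UFAs) are decidable in polynomial time~\cite{SH85}, and even in NC~\cite{Tzeng96}.
Kiefer and Widdershoven~\cite{KW21} introduced \emph{image-binary} automata, which may have arbitrary rational weights as long as every word has weight $0$ or~$1$.
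On finite words these automata keep the polynomial-time algorithms, they are easy to complement, and image-binariness itself can be tested in polynomial time.

It is natural to ask how much of this carries over to infinite words.
Probabilistic questions remain tractable: Markov chains can be model checked in NC against \emph{unambiguous B\"uchi automata (UBAs)}~\cite{BKKMW} and against \emph{image-binary B\"uchi automata (IBAs)}~\cite{KW21}.
In particular, one can efficiently decide whether such an automaton accepts \emph{almost all} words.
The complexity of deciding whether a UBA accepts \emph{all} words is a long-standing open problem, see~\cite{BKKMW}.
The problem is in PSPACE, as it is for all B\"uchi automata~\cite{SVW87}.
Polynomial-time algorithms are known for strongly unambiguous automata~\cite{BL10} and for some further subclasses~\cite{IL12}.
We are not aware of any published lower bound that speaks against a polynomial-time algorithm for all UBAs.

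In this paper we give such a bound.
We show in \Cref{sub-hard-uba} that universality of UBAs is hard for $\NSPACE(\log^2 n/\log\log n)$.
It follows that the problem is not in P unless $\mathrm{FPT}=\mathrm{W}[1]$, and that it has no $n^{o(\log n/\log\log n)}$-time algorithm unless the exponential time hypothesis (ETH) fails.
The same holds for inclusion and equivalence.

The reason is that UBAs can be unexpectedly succinct.
A UFA that checks whether two consecutive blocks of $m$~bits differ needs $2^m$ states, as the inequality matrix has full rank.
In contrast, we show in \Cref{sub-construction} that a UBA with $2^{O(\sqrt{m\log m})}$ states can check whether consecutive blocks differ \emph{infinitely often}.
More generally, it can check whether a linear recurrence is violated infinitely often.
In \Cref{sub-succinctness} we show that the exponent is optimal up to a factor of $O(\sqrt{\log m})$.
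We also obtain non-universal UBAs with $n$ states all of whose rejected words $uv^\omega$ satisfy $|v|\ge n^{\Omega(\log n/\log\log n)}$.
A non-universal UFA with $n$~states always rejects a word of length at most~$n$.

With negative weights a simpler construction gives a stronger bound.
In \Cref{sub-hard-iba} we show that emptiness and equivalence of IBAs, as well as checking image-binariness, are hard for $\NSPACE(\log^2 n)$.
We prove no matching upper bounds for these decision problems.

The combinatorial core of the paper is \Cref{lem-certificates}.
Its closest relatives are the unambiguous DNFs with hard-to-certify rejected inputs from~\cite{Goos15,BBGJK21,Pabbaraju26}.
Such DNFs have led to lower bounds for complementing UFAs~\cite{GKY22}.
As in~\cite{Pabbaraju26}, each of our certificates inspects one row of a grid completely and the other rows sparsely.
However, those DNFs may reject many inputs.
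For universality we need certificates that cover every input that can occur, except for a single one.

\section{Unambiguous Automata for Linear Recurrences} \label{sec-recurrences}

\subsection{Definitions} \label{sub-defs}

All automata in this paper are over the alphabet $\Sigma=\{0,1\}$.
Logarithms are to base~$2$, and $[k]$ denotes $\{1,\ldots,k\}$.

A \emph{B\"uchi automaton} $\A=(Q,\Sigma,\delta,Q_0,F)$ has a finite set~$Q$ of states, a transition function $\delta:Q\times\Sigma\to 2^Q$, and sets $Q_0,F\subseteq Q$ of initial and final states.
A \emph{final path} over $w=w_0w_1\cdots\in\Sigma^\omega$ is a sequence $q_0q_1\cdots$ with $q_0\in Q_0$ and $q_{i+1}\in\delta(q_i,w_i)$ for all~$i$ that visits $F$ infinitely often.
The language $L(\A)$ consists of the words that have a final path.
We call $\A$ \emph{universal} if $L(\A)=\Sigma^\omega$.
It is a \emph{UBA} if no word has two final paths.
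It is a \emph{deterministic B\"uchi automaton (DBA)} if $Q_0$ and all sets $\delta(q,a)$ are singletons.
We write $|\A|$ for~$|Q|$.

We use two standard facts.
First, for DBAs $\D,\E$ the product construction gives DBAs for $L(\D)\cup L(\E)$ and $L(\D)\cap L(\E)$ with at most $2|\D||\E|$ states.
Second, the disjoint union of UBAs with pairwise disjoint languages is a UBA.

Let $m\ge 2$ and $A,B\in\F_2^{m\times m}$.
We cut a word $w\in\Sigma^\omega$ into \emph{blocks} $y_0y_1\cdots$ of length~$m$ and view the blocks as column vectors over~$\F_2$.
The \emph{errors} of~$w$ are the vectors $e_t:=Ay_t+By_{t+1}$.
Define
\[
 V(A,B)\ :=\ \{w\in\Sigma^\omega \mid e_t\ne 0 \text{ for infinitely many } t\}\,.
\]

\begin{example}
Let $I_m$ be the $m\times m$ identity matrix.
Then $V(I_m,I_m)$ consists of the words that are not of the form $uy^\omega$ with $|y|=m$.
\end{example}

\subsection{The Construction} \label{sub-construction}

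The following theorem is the basis of our lower bounds for UBAs.

\begin{theorem} \label{thm-recurrence}
Let $m\ge 2$ and $A,B\in\F_2^{m\times m}$.
There are DBAs $\D_\tau,\E_\tau$, indexed by a finite set~$T$ and with $2^{O(\sqrt{m\log m})}$ states in total, such that $V(A,B)$ is the disjoint union of the languages $L(\D_\tau)\setminus L(\E_\tau)$ for $\tau\in T$.
Hence $V(A,B)$ is accepted by a UBA with $2^{O(\sqrt{m\log m})}$ states.
These automata can be computed from $A$ and~$B$ in space $O(\sqrt{m\log m})$.
\end{theorem}

The proof uses three lemmas.
The first two are variants of standard constructions.

\begin{lemma} \label{lem-difference}
Given DBAs $\D$ and~$\E$, one can compute in logarithmic space a UBA for $L(\D)\setminus L(\E)$ with at most $2|\D||\E|$ states.
\end{lemma}
\begin{proof}
Take two copies of the product of $\D$ and~$\E$.
Call a product state \emph{bad} if its $\E$-component is final, and delete the bad states from the second copy.
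For every product transition from a bad state to a non-bad state, add the corresponding transition from the first copy to the second.
The initial product state is initial in each copy in which it exists.
The final states are those states of the second copy whose $\D$-component is final.

A final path over~$w$ follows the unique run of the product over~$w$.
It has to move to the second copy directly after the last bad state of that run, or start in the second copy if the run has no bad state.
So there is at most one final path, and there is one if and only if $w\in L(\D)\setminus L(\E)$.
\qed
\end{proof}

\begin{lemma} \label{lem-round-robin}
Let $p\ge1$, and let $\ell_1,\ldots,\ell_p:\F_2^m\to\F_2^s$ be linear maps.
There is a DBA with $2pm4^s$ states that accepts a word if and only if for every $i\in[p]$ there are infinitely many~$t$ with $\ell_i(e_t)\ne0$.
\end{lemma}
\begin{proof}
A state consists of an index $i\in[p]$, the position in the current block, two registers $u,v\in\F_2^s$, and a flag.
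Initially, $i=1$ and $u=v=0$ and the flag is set.
While reading a block~$y$, the DBA adds $\ell_i(By)$ to~$u$ and $\ell_i(Ay)$ to~$v$.
By linearity this can be done bit by bit.
At the end of the block it proceeds as follows.
\begin{itemize}
\item If the flag is not set and $u\ne0$, it advances $i$ cyclically, sets $u$ and $v$ to~$0$, and sets the flag.
\item Otherwise, it replaces $(u,v)$ by $(v,0)$ and clears the flag.
\end{itemize}
The final states are those in which the flag is set.
So a word is accepted if and only if the index advances infinitely often.

Suppose the DBA enters index~$i$ just before block~$y_r$.
As long as the index does not advance, we have $u=\ell_i(e_t)$ after reading~$y_{t+1}$, for $t\ge r$.
Thus the index advances again if and only if $\ell_i(e_t)\ne0$ for some $t\ge r$.
If every $\ell_i(e_t)$ is nonzero infinitely often, the index therefore advances infinitely often.
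Conversely, if it advances infinitely often, then every index is entered arbitrarily late, and so every $\ell_i(e_t)$ is nonzero infinitely often.
\qed
\end{proof}

These lemmas suggest an asymmetric notion of cost.
To verify that several linear maps eventually vanish on the errors, we evaluate all of them at once, at a cost that is exponential in their number.
To verify that none of them eventually vanishes, we can evaluate them in turn, at linear cost.
We now define certificates that reflect this asymmetry.

Let $k\ge2$ and $X:=[k^2]$.
Consider the grid $C:=[k]\times X$ of \emph{cells}, with $k$~rows and $k^2$~columns.
Let $Z\subseteq C$.
A row is \emph{full} if all its cells are in~$Z$.
We call $Z$ \emph{admissible} if every row is either full or has fewer than $k$ cells in~$Z$.
A \emph{certificate} is a pair $(P,\NN)$, where $P\subseteq C$ and $\NN$ is a set of subsets of~$C$.
We say that $Z$ \emph{satisfies} $(P,\NN)$ if $P\subseteq Z$ and $N\not\subseteq Z$ for all $N\in\NN$.

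\begin{lemma} \label{lem-certificates}
There are certificates $(P_\tau,\NN_\tau)$, indexed by a set~$T$ of size $2^{O(k\log k)}$, with the following properties.
\begin{enumerate}
\item We have $|P_\tau|\le 3k$ and $1\le|\NN_\tau|\le 3k^2$, and $|N|\le k$ for all $N\in\NN_\tau$.
\item The set~$C$ satisfies none of the certificates.
\item Every admissible $Z\ne C$ satisfies $(P_\tau,\NN_\tau)$ for exactly one $\tau\in T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assign to each column $x\in X$ its \emph{home row} $g(x):=\lceil x/k\rceil$.
Then $g$ is nondecreasing, and each row is the home row of exactly $k$ columns.
Define
\[
 \own(x)\ :=\ (g(x),x) \qquad\text{and}\qquad \below(x)\ :=\ \{(j,x)\mid g(x)<j\le k\}\,.
\]
Call $x$ a \emph{candidate} for~$Z$ if $\own(x)\notin Z$ and $\below(x)\subseteq Z$.
Our certificates identify the least candidate.

Let $T$ be the set of triples $\tau=(x,R,R')$ with $x\in X$ and $R'\subseteq R\subseteq X\setminus\{x\}$ and $|R|<k$.
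Then $|T|\le k^2(2k^2+1)^{k-1}$.
For such a triple write $j:=g(x)$ and define
\[
 P_\tau\ :=\ (\{j\}\times R)\ \cup\ \{\own(y)\mid y\in R'\}\ \cup\ \below(x)\,.
\]
Let $\NN_\tau$ consist of
\begin{enumerate}
\item[(a)] the sets $\{(j,y)\}$ for $y\in X\setminus R$,
\item[(b)] the sets $\{\own(y)\}$ for $y\in R\setminus R'$, and
\item[(c)] the sets $\below(y)$ for $y\in X\setminus R'$ with $y<x$.
\end{enumerate}
Property~1 is immediate.
Property~2 holds because $\NN_\tau\ne\emptyset$.

For uniqueness in property~3, suppose that $Z$ satisfies the certificate of $\tau=(x,R,R')$.
The first two parts of~$P_\tau$, together with (a) and~(b), give
\begin{equation} \label{eq-R}
 R\ =\ \{y\in X\mid (j,y)\in Z\} \qquad\text{and}\qquad R'\ =\ \{y\in R\mid \own(y)\in Z\}\,.
\end{equation}
Since $x\notin R$, we have $\own(x)\notin Z$.
Also $\below(x)\subseteq P_\tau\subseteq Z$.
So $x$ is a candidate.
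Let $y<x$.
If $y\in R'$ then $\own(y)\in Z$, and otherwise $\below(y)\not\subseteq Z$ by~(c).
In both cases $y$ is not a candidate.
Hence $x$ is the least candidate, and by~\eqref{eq-R} the set~$Z$ determines~$\tau$.

For existence, let $Z\ne C$ be admissible.
Consider the last row that is not full.
It has fewer than $k$ cells in~$Z$ and is the home row of $k$ columns.
So one of these columns has its own cell outside~$Z$.
As all later rows are full, this column is a candidate.

Now let $x$ be the least candidate, let $j:=g(x)$, and define $R$ and $R'$ by~\eqref{eq-R}.
Since $\own(x)\notin Z$, we have $x\notin R$, and row~$j$ is not full.
By admissibility $|R|<k$, so $\tau:=(x,R,R')\in T$.
By construction $P_\tau\subseteq Z$, and no set from (a) or~(b) is contained in~$Z$.
For~(c), let $y<x$ with $y\notin R'$.
\begin{itemize}
\item Suppose $\own(y)\notin Z$. As $y$ is not a candidate, $\below(y)\not\subseteq Z$.
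\item Suppose $\own(y)\in Z$. Then $y\notin R'$ implies $y\notin R$, i.e., $(j,y)\notin Z$. In particular $(j,y)\ne\own(y)$, so $g(y)\ne j$. As $y<x$, it follows that $g(y)<j$. Hence $(j,y)\in\below(y)\setminus Z$.
\end{itemize}
Thus $Z$ satisfies $(P_\tau,\NN_\tau)$.
\qed
\end{proof}

\begin{example}
Let $k=2$.
Columns $1,2$ have home row~$1$, and columns $3,4$ have home row~$2$.
For $Z=\{(2,1)\}$ the least candidate is column~$1$, and the triple is $(1,\emptyset,\emptyset)$.
So the least candidate need not belong to the last row that is not full.
For $Z=\{(1,1),(2,1)\}$ the least candidate is column~$3$, and the triple is $(3,\{1\},\{1\})$.
\end{example}

It remains to produce admissible sets from words.
For this we encode the errors with a Reed--Solomon code~\cite{RS60}.

\begin{proof}[of \Cref{thm-recurrence}]
Let $k\ge2$ be least such that $k^2b\ge m$, where $b:=\lceil 2\log k\rceil$.
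Then $k^2b=O(m)$ and $b=O(\log m)$, so
\[
 kb\ =\ \sqrt{k^2b\cdot b}\ =\ O(\sqrt{m\log m})\,.
\]
Let $K$ be the field with $2^b\ge k^2$ elements, identified with $\F_2^b$ as a vector space.
Fix distinct elements $\xi_x\in K$ for $x\in X$.
Given $e\in\F_2^m$, pad it with zeros to $k^2b$ bits, and read these bits as the coefficients of $k$ polynomials $p^e_1,\ldots,p^e_k$ over~$K$ of degree less than~$k$.
For a set $N\subseteq C$ of cells define the $\F_2$-linear map
\[
 \ell_N(e)\ :=\ \big(p^e_j(\xi_x)\big)_{(j,x)\in N}\ \in\ \F_2^{b|N|}\,.
\]
For $N=\emptyset$ this is the zero map.
For a word~$w$ with errors $e_0,e_1,\ldots$ let
\[
 Z(w)\ :=\ \{(j,x)\in C\mid p_j^{e_t}(\xi_x)=0 \text{ for all but finitely many } t\}\,.
\]
Since $C$ is finite, we have for all $N\subseteq C$:
\begin{equation} \label{eq-Z}
 N\not\subseteq Z(w) \quad\Longleftrightarrow\quad \ell_N(e_t)\ne0 \text{ for infinitely many } t\,.
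\end{equation}

Suppose row~$j$ has at least $k$ cells in~$Z(w)$.
Then for all large~$t$ the polynomial $p_j^{e_t}$ has $k$ roots and hence is zero.
So row~$j$ is full.
This shows that $Z(w)$ is admissible.
It also shows that $Z(w)=C$ if and only if $e_t=0$ for all large~$t$, i.e., if and only if $w\notin V(A,B)$.

Take the certificates from \Cref{lem-certificates}.
For $\tau\in T$ let $\D_\tau$ be the DBA from \Cref{lem-round-robin} for the maps $\ell_N$ with $N\in\NN_\tau$, and let $\E_\tau$ be the one for the single map~$\ell_{P_\tau}$.
Here we pad all maps to $s=3kb$ output bits.
By~\eqref{eq-Z}, we have $w\in L(\D_\tau)\setminus L(\E_\tau)$ if and only if $Z(w)$ satisfies $(P_\tau,\NN_\tau)$.
By \Cref{lem-certificates}, this holds for exactly one~$\tau$ if $w\in V(A,B)$, and for no~$\tau$ otherwise.

Each of these DBAs has at most $6k^2m4^{3kb}$ states, and $|T|=2^{O(kb)}$.
So there are $2^{O(kb)}$ states in total.
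The UBA is the disjoint union of the UBAs that \Cref{lem-difference} provides for the pairs $\D_\tau,\E_\tau$.

Finally, a state, including its index~$\tau$, is described by $O(kb)$ bits.
An irreducible polynomial that defines~$K$ can be found by exhaustive search in space~$O(b)$.
To compute a transition we apply a map~$\ell_N$ with $|N|\le 3k$ to one column of~$A$ and one column of~$B$.
With Horner's rule this takes space $O(kb)$.
So we can enumerate all states and transitions in space $O(kb)$.
\qed
\end{proof}

\subsection{Succinctness and Long Counterexamples} \label{sub-succinctness}

The exponent in \Cref{thm-recurrence} is optimal up to a factor of $O(\sqrt{\log m})$.
We show this with a halving argument in the style of Yannakakis's protocol for the clique versus independent set problem~\cite{Yannakakis91}.

\begin{proposition} \label{prop-optimal}
Every UBA for $V(I_m,I_m)$ has at least $2^{\sqrt m}-1$ states.
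\end{proposition}
\begin{proof}
Let $(Q,\Sigma,\delta,Q_0,F)$ be such a UBA, with $n$ states.
We may assume that every state lies on a final path.
Then any two states are connected by at most one path over a given finite word.
Let $\Gamma:=\Sigma^m$.
Call $H\subseteq Q$ \emph{reachable} if $H\subseteq\delta(Q_0,u)$ for some $u\in\Gamma^*$.
Write $q\to h$ if $\{q,h\}$ is reachable and some $v\in\Gamma^+$ labels both a loop at~$h$ and a loop at~$q$ that visits~$F$.
For $q\ne h$ we cannot have both $q\to h$ and $h\to q$.
Indeed, if $u$ reaches both states and $v,v'$ are the two witnesses, then $u(vv')^\omega$ has two final paths.

For $y\in\Gamma$ let $Q_y$ be the set of states with a loop over a word from~$y^+$.
A shortest such loop reads at most $n$ copies of~$y$.
So every state in~$Q_y$ has a loop over $\bar y:=y^{n!}$.
For $H\subseteq Q_y$ define
\[
 U_y(H)\ :=\ \{q\in Q_y\setminus H \mid H\cup\{q\} \text{ is reachable, and } q\to h \text{ for all } h\in H\}\,.
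\]
Start with $H=\emptyset$.
While $U:=U_y(H)$ is nonempty, add to~$H$ a state $h\in U$ such that $q\to h$ holds for at most $(|U|-1)/2$ other states $q\in U$.
Such a state exists by averaging.
Each step at least halves $|U|+1$.
So we end with a reachable set $H_y\subseteq Q_y$ such that $U_y(H_y)=\emptyset$ and $|H_y|\le\log(n+1)$.

We claim that $y\mapsto H_y$ is injective.
Suppose $H_y=H_z=H$ with $y\ne z$, and let $u\in\Gamma^*$ reach~$H$.
The word $u(\bar y^n\bar z)^\omega$ has a final path.
In each factor~$\bar y^n$, this path is in the same state at two of the $n+1$ boundaries of the copies of~$\bar y$, and that state is in~$Q_y$.
Some $q\in Q_y$ occurs in this way infinitely often.
So there are $v\in\{\bar y,\bar z\}^*$ and $v'\in\{\bar y,\bar z\}^+$ such that $q\in\delta(Q_0,uv)$ and $q$ has a loop over~$v'$ that visits~$F$.
Every state in~$H$ has loops over $\bar y$ and~$\bar z$.
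Hence $H\cup\{q\}$ is reachable, and $q\to h$ for all $h\in H$.
As $U_y(H)=\emptyset$, it follows that $q\in H$.
By uniqueness of paths, the loop at~$q$ over~$v'$ is then composed of the loops at~$q$ over $\bar y$ and~$\bar z$.
So one of these visits~$F$, and $uy^\omega$ or $uz^\omega$ is accepted.
This is a contradiction.

We conclude that $2^m\le(n+1)^{\log(n+1)}$, i.e., $\sqrt m\le\log(n+1)$.
\qed
\end{proof}

Shift register sequences of maximal period were used in~\cite{AAF20,KW21} to separate automata models on finite words.
Combined with \Cref{thm-recurrence}, they show that UBAs need not have short counterexamples to universality.

\begin{theorem} \label{thm-lasso}
For every sufficiently large~$n$ there is a non-universal UBA with at most $n$ states such that every rejected word of the form $uv^\omega$ satisfies $|v|\ge n^{\Omega(\log n/\log\log n)}$.
\end{theorem}
\begin{proof}
Identify $\F_2^m$ with the field of order~$2^m$.
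Let $A$ be the matrix of multiplication by a generator of the multiplicative group.
Let $W$ be the set of words with infinitely many zero blocks; it has a DBA with $O(m)$ states.
Apply \Cref{thm-recurrence} to $V(A,I_m)$.
Then $W\cup V(A,I_m)$ is the disjoint union of~$W$ and the languages $L(\D_\tau)\setminus(L(\E_\tau)\cup W)$.
By \Cref{lem-difference} it has a UBA with $2^{O(\sqrt{m\log m})}$ states.
This is at most~$n$ for a suitable $m=\Omega(\log^2n/\log\log n)$.

A word is rejected if and only if $y_t\ne0$ and $y_{t+1}=Ay_t$ for all large~$t$.
Such words exist.
If $uv^\omega$ is one of them, then $A^{|v|}y_t=y_{t+|v|}=y_t\ne0$ for all large~$t$.
Hence $2^m-1$ divides~$|v|$.
\qed
\end{proof}

\section{Hardness of Decision Problems} \label{sec-hardness}

Hardness refers to many-one reductions in logarithmic space.
We use that the classes $\NSPACE(\log^2n/\log\log n)$ and $\NSPACE(\log^2n)$ are closed under complement~\cite{Immerman88,Szelepcsenyi88}.

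\subsection{Encoding Computations} \label{sub-encoding}

As in Kozen's hardness proof for the intersection of finite automata~\cite{Kozen77}, we encode computations as words.
Each block describes one step and can be checked by a small automaton.
That consecutive blocks fit together is expressed by a linear recurrence.

\begin{lemma} \label{lem-encoding}
Fix a nondeterministic Turing machine~$\M$ with a read-only input tape and a binary work tape of $S(N)$ cells on inputs of length~$N$.
Assume that $S(N)$ is computable in space $O(\log N)$ and that $\log N\le S(N)=O(\log^2N)$.
Given an input of length~$N$, one can compute in space $O(\log N)$ a number $m=O(S(N))$, matrices $A,B\in\F_2^{m\times m}$, and DBAs $\I,\RR$ such that $\M$ accepts the input if and only if
\[
 G\setminus V(A,B)\ \ne\ \emptyset\,, \qquad\text{where } G:=L(\RR)\setminus L(\I)\,.
\]
\end{lemma}
\begin{proof}
We may assume that the work tape is initially all zero and that accepting configurations have no successors.
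A configuration consists of the work tape and a \emph{header} of $O(\log N)$ bits, which holds the control state and the two head positions.
A block encodes a pair $(c,c')$ of configurations: first the two headers, then the two work tapes, interleaved bit by bit.
Let $m$ be the length of a block.
A block is a \emph{move} if $c'$ is a successor of~$c$.
It is a \emph{restart} if $c$ is accepting and $c'$ is the initial configuration.
All other blocks are \emph{invalid}.

A deterministic automaton can classify a block by storing the two headers, the position in the block, and four further bits.
These are the bits of the two tapes at the work head position of~$c$, whether the tapes agree elsewhere, and whether the second tape is all zero.
This takes $N^{O(1)}$ states, and the transitions can be computed from the input in space $O(\log N)$.
So we obtain a DBA~$\I$ for the words with infinitely many invalid blocks, and a DBA~$\RR$ for the words with infinitely many restarts.
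Let $A$ and $B$ extract from a block the encodings of $c'$ and~$c$, respectively, padded with zeros.
Then $e_t=0$ if and only if the second configuration of~$y_t$ is the first configuration of~$y_{t+1}$.

If $\M$ accepts, let $v$ consist of the moves of an accepting computation, followed by a restart from its last configuration.
Then $v^\omega\in G\setminus V(A,B)$.
Conversely, let $w\in G\setminus V(A,B)$.
From some point on, no block of~$w$ is invalid and all errors are zero.
Take two consecutive restarts after that point.
The moves between them lead from the initial configuration to an accepting one.
\qed
\end{proof}

\subsection{Unambiguous B\"uchi Automata} \label{sub-hard-uba}

We can now prove our main result.

\begin{theorem} \label{thm-uba-hard}
Universality, inclusion and equivalence of UBAs over a binary alphabet are hard for $\NSPACE(\log^2n/\log\log n)$.
\end{theorem}
\begin{proof}
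The language $\Sigma^\omega$ has a one-state UBA, so it suffices to consider universality.
Take a language from the class, and let $\M$ accept its complement in space $S(N)=O(\log^2N/\log\log N)$.
Apply \Cref{lem-encoding} to a given input of length~$N$.
Then $m\log m=O(\log^2N)$.
So the DBAs $\D_\tau,\E_\tau$ that \Cref{thm-recurrence} provides for $V(A,B)$ have $N^{O(1)}$ states in total and can be computed in space $O(\log N)$.

The complement of $G\setminus V(A,B)$ is the disjoint union of the languages
\begin{itemize}
\item $L(\I)$,
\item $\Sigma^\omega\setminus(L(\I)\cup L(\RR))$, and
\item $(L(\D_\tau)\cap L(\RR))\setminus(L(\E_\tau)\cup L(\I))$ for $\tau\in T$.
\end{itemize}
Indeed, the first two partition $\Sigma^\omega\setminus G$, and the others partition $G\cap V(A,B)$.
Each of them is the difference of the languages of two DBAs of polynomial size.
Apply \Cref{lem-difference} to each, and take the disjoint union.
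The result is a UBA, and it is universal if and only if $\M$ rejects the input.
\qed
\end{proof}

Recall that ETH~\cite{IP01} excludes a $2^{o(v)}$-time algorithm for 3-SAT with $v$ variables.
Recall also that $\mathrm{FPT}=\mathrm{W}[1]$ holds if one can decide in time $f(k)\cdot N^{O(1)}$, for a computable~$f$, whether a graph of size~$N$ has a clique of size~$k$~\cite{DF95}.

\begin{corollary} \label{cor-uba}
Each of universality, inclusion and equivalence of UBAs
\begin{enumerate}
\item is not in P, unless $\mathrm{FPT}=\mathrm{W}[1]$;
\item is not decidable in time $n^{o(\log n/\log\log n)}$, unless ETH fails;
\item is not in $\NSPACE(\log^c n)$ for any $1\le c<2$, and in particular not in NL.
\end{enumerate}
\end{corollary}
\begin{proof}
Write $s(N):=\log^2N/\log\log N$.

For item~1, pad an instance of the clique problem with parameter $k\ge4$ to a length $N\ge2^{k^2}$.
Then $k\log N\le s(N)$, so a clique can be guessed and checked in space $O(s(N))$.
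By \Cref{thm-uba-hard}, a polynomial-time algorithm for one of the three problems solves the padded instance in time $N^{O(1)}$.
This is a fixed-parameter algorithm.

For item~2, take a 3-CNF with $v$ variables and no repeated clauses, where $v$ is large.
Pad it to length $N=2^{\lceil\sqrt{v\log v}\rceil}$.
Then $s(N)=\Theta(v)$, so satisfiability of padded formulas is in $\NSPACE(s(N))$.
\Cref{thm-uba-hard} yields in time $N^{O(1)}=2^{o(v)}$ an instance of size $n=N^{O(1)}$.
The assumed algorithm decides it in time $2^{o(s(N))}=2^{o(v)}$.

For item~3, the class $\NSPACE(\log^cn)$ is closed under logarithmic-space reductions.
By the nondeterministic space hierarchy theorem~\cite{Immerman88}, it does not contain $\NSPACE(s(n))$.
\qed
\end{proof}

There is a two-state transition system whose set of traces is~$\Sigma^\omega$.
So the same lower bounds hold for checking whether all traces of a fixed nondeterministic system satisfy a UBA specification.
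For Markov chains, model checking against UBAs is in NC~\cite{BKKMW}.

\subsection{Image-Binary B\"uchi Automata} \label{sub-hard-iba}

We recall the model from~\cite{KW21}.
Consider a B\"uchi automaton whose initial states and transitions carry nonzero rational weights.
It is required that all transitions on loops have weight~$1$, and that the number of final paths over a word is bounded independently of the word.
The weight of a final path is the product of its initial weight and its transition weights.
The weight of a word is the sum of the weights of its final paths.
The automaton is an \emph{IBA} if every word has weight $0$ or~$1$.
It then accepts the words of weight~$1$.
\emph{Checking image-binariness} is the problem whether an automaton that meets the two requirements is an IBA.

Every UBA is an IBA, so \Cref{thm-uba-hard} applies to IBAs.
We can remove the factor $\log\log n$ by using inclusion--exclusion in place of \Cref{lem-certificates}.
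Inclusion--exclusion is also behind the translation of $k$-ambiguous automata to IBAs in~\cite{KW21}.
There, the runs in a subset are followed simultaneously.
Here we check the conditions in a subset in turn.

\begin{theorem} \label{thm-iba-hard}
Emptiness, universality and equivalence of IBAs, as well as checking image-binariness, are hard for $\NSPACE(\log^2n)$.
This holds already over a binary alphabet and when all transitions have weight~$1$.
Unless ETH fails, none of these problems is decidable in time $n^{o(\log n)}$.
\end{theorem}
\begin{proof}
Take a language from the class, and let $\M$ accept its complement in space $O(\log^2N)$.
Apply \Cref{lem-encoding} to a given input of length~$N$.
Let $k:=\lceil\sqrt m\rceil=O(\log N)$.
Split the $m$ coordinates into $k$ groups of size at most~$k$, and let $\ell_1,\ldots,\ell_k$ be the corresponding projections.
For a word~$w$ let $J(w)$ be the set of $j\in[k]$ such that $\ell_j(e_t)\ne0$ for infinitely many~$t$.
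Then $w\notin V(A,B)$ if and only if $J(w)=\emptyset$.

For each $J\subseteq[k]$ there is a DBA~$\D_J$ with $2^{O(k)}$ states for $\{w\mid J\subseteq J(w)\}$.
For $J\ne\emptyset$ it is given by \Cref{lem-round-robin}, and for $J=\emptyset$ it has one state.
By \Cref{lem-difference} we obtain a UBA~$\A_J$ of polynomial size for
\[
 (L(\D_J)\cap L(\RR))\setminus L(\I)\ =\ L(\D_J)\cap G\,.
\]
Let $\A$ be the disjoint union of the $2^k$ automata~$\A_J$.
Give the initial states of~$\A_J$ weight $(-1)^{|J|}$, and give all transitions weight~$1$.
Then $\A$ can be computed in space $O(\log N)$, and no word has more than $2^k$ final paths.
A word outside~$G$ has weight~$0$.
A word $w\in G$ has weight
\[
 \sum_{J\subseteq J(w)}(-1)^{|J|}\ =\
 \begin{cases} 1 & \text{if } J(w)=\emptyset\,,\\ 0 & \text{otherwise.}\end{cases}
\]
So $\A$ is an IBA for $G\setminus V(A,B)$, and its language is empty if and only if $\M$ rejects the input.

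Negating the initial weights of~$\A$ and adding a one-state automaton for~$\Sigma^\omega$ gives an IBA for the complement.
This proves hardness of universality and hence of equivalence.
Doubling the initial weights of~$\A$ gives an automaton that is an IBA if and only if the language of~$\A$ is empty.
This proves hardness of checking image-binariness.
The time bound follows as in \Cref{cor-uba}, by padding formulas with $v$ variables to length $2^{\lceil\sqrt v\rceil}$.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAF20}
Angluin, D., Antonopoulos, T., Fisman, D.: Strongly unambiguous B\"uchi automata are polynomially predictable with membership queries. In: CSL (2020)

\bibitem{BKKMW}
Baier, C., Kiefer, S., Klein, J., M\"uller, D., Worrell, J.: Markov chains and unambiguous automata. J. Comput. Syst. Sci. \textbf{136} (2023). arXiv:1605.00950

\bibitem{BBGJK21}
Balodis, K., Ben-David, S., G\"o\"os, M., Jain, S., Kothari, R.: Unambiguous DNFs and Alon--Saks--Seymour. In: FOCS (2021)

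\bibitem{BL10}
Bousquet, N., L\"oding, C.: Equivalence and inclusion problem for strongly unambiguous B\"uchi automata. In: LATA (2010)

\bibitem{DF95}
Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: On completeness for W[1]. Theor. Comput. Sci. \textbf{141} (1995)

\bibitem{Goos15}
G\"o\"os, M.: Lower bounds for clique vs.\ independent set. In: FOCS (2015)

\bibitem{GKY22}
G\"o\"os, M., Kiefer, S., Yuan, W.: Lower bounds for unambiguous automata via communication complexity. In: ICALP (2022)

\bibitem{Immerman88}
Immerman, N.: Nondeterministic space is closed under complementation. SIAM J. Comput. \textbf{17}(5) (1988)

\bibitem{IP01}
Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. \textbf{62}(2) (2001)

\bibitem{IL12}
Isaak, D., L\"oding, C.: Efficient inclusion testing for simple classes of unambiguous $\omega$-automata. Inf. Process. Lett. \textbf{112} (2012)

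\bibitem{KW21}
Kiefer, S., Widdershoven, C.: Image-binary automata. arXiv:2109.01049 (2021)

\bibitem{Kozen77}
Kozen, D.: Lower bounds for natural proof systems. In: FOCS (1977)

\bibitem{Pabbaraju26}
Pabbaraju, C.: Optimal unambiguous DNFs and Alon--Saks--Seymour. arXiv:2608.02533 (2026)

\bibitem{RS60}
Reed, I.S., Solomon, G.: Polynomial codes over certain finite fields. J. SIAM \textbf{8}(2) (1960)

\bibitem{Schut61}
Sch\"utzenberger, M.P.: On the definition of a family of automata. Inf. Control \textbf{4} (1961)

\bibitem{SVW87}
Sistla, A.P., Vardi, M.Y., Wolper, P.: The complementation problem for B\"uchi automata with applications to temporal logic. Theor. Comput. Sci. \textbf{49} (1987)

\bibitem{SH85}
Stearns, R.E., Hunt III, H.B.: On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata. SIAM J. Comput. \textbf{14}(3) (1985)

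\bibitem{Szelepcsenyi88}
Szelepcs\'enyi, R.: The method of forced enumeration for nondeterministic automata. Acta Inform. \textbf{26}(3) (1988)

\bibitem{Tzeng96}
Tzeng, W.: On path equivalence of nondeterministic finite automata. Inf. Process. Lett. \textbf{58}(1) (1996)

\bibitem{Yannakakis91}
Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. \textbf{43}(3) (1991)

\end{thebibliography}

\end{document}
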